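# Operations and Storage Required for Exact On-Line Truncated Back Propagation With Time-Tagged Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Accelerated back propagation updates a recurrent network at every sample by running the adjoint through the last $N$ time steps, each with the weights then in force. This paper studies how cheaply the predictions of that learner can be reproduced exactly. The network has $n$ fully connected tanh units, one input per unit and one output. The computation may use real registers, arbitrary continuous two-argument operations and sign tests. Direct implementation takes order $Nn^2$ operations per step and as many registers. For finite $N$, the least possible storage is shown to be of order $n^2+N\min(N,n)^2$. The average number of operations per step is at least of order $n^2+\min(N,n)^3$, and this is attained for all $N\ge n$, including the untruncated case. Among depths $N\ge n^{0.39}$, accelerated back propagation has the optimal order of operations precisely when $N$ is proportional to the order of the system. The lower bounds are unconditional in this model. They are proved by making the learning rule circulate information through its own past weights.**

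## I. Introduction

A RECURRENT model that is adapted on-line has different weights at every instant. Srinivasan, Prasad and Rao [1] showed that the adjoint model gives the derivative of the present cost with respect to each of these time-tagged weights. Their *accelerated back propagation* performs $N$ adjoint steps within one sampling interval, so that the update is available without delay. They recommend taking $N$ equal to the order $n$ of the system, and regard the added computation as unavoidable. Here we ask how much of it can be avoided.

For a fully connected network, the known costs are those of particular algorithms. The sensitivity method takes $O(n^4)$ operations per step and $O(n^3)$ storage [2]. Block and Green's function methods reduce the operations to $O(n^3)$ [4]–[6]. Truncation at depth $N$ with an update at every sample takes $O(Nn^2)$ operations [3], [4], and keeping the tagged weights takes $O(Nn^2)$ storage. Cheaper methods change the update, by applying it less often [3] or by randomizing it [7]. Truncation bias and convergence are treated in [8], [9]. We know of no earlier lower bound beyond the $n^2$ weights that applies to every implementation of the learner.

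We prove such bounds, and match them in storage for every depth and in operations for every $N\ge n$. In particular, the cubic operation count of [4]–[6] cannot be improved for the untruncated on-line rule. For $N$ much smaller than $n$, a gap remains in the operation count. All results concern exact computation for the tanh network of Section II.

Bounding a computation by the number of independent parameters it must consult is a classical idea [10], [11]. It was applied to dynamic matrix problems in [12], and a topological version for stored recurrent states appears in [13]. In a dynamic matrix problem the matrix is free data. The past weights of a learner are produced by the learning rule, so their independence has to be established. That is the main step of this paper.

Section II fixes the learner and the model of computation. Section III reduces the lower bounds to a rank estimate, which is proved in Section IV. Three exact implementations are given in Section V, and the costs are compared in Section VI.

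## II. Models of Learning and of Computation

### A. The Recurrent Model

Let $x(0)=0$, and let $c$ be the last standard basis vector of $\mathbb R^n$. For $k\ge1$,

$$x(k)=\tanh\big(W(k)x(k-1)+u(k)\big),\qquad y(k)=c^Tx(k),\qquad e(k)=y(k)-y_p(k). \tag{1}$$

Here $u(k)\in\mathbb R^n$ is the input and $y_p(k)\in\mathbb R$ is the plant output. Put $D(k)=\operatorname{diag}(1-x_i(k)^2)$. The *window* of step $k$ is $I_k=\{j\ge1: k-N<j\le k\}$. The adjoint recursion and the update, with a fixed $\mu>0$, are

$$\delta_k(k)=D(k)c\,e(k),\qquad \delta_k(j-1)=D(j-1)W(j)^T\delta_k(j), \tag{2}$$

$$W(k+1)=W(k)-\mu\sum_{j\in I_k}\delta_k(j)\,x(j-1)^T. \tag{3}$$

These are equations (10), (11) and (36) of [1] for the network (1). The case $N=\infty$ is the sensitivity method, equation (34) of [1]. We call the vectors $\delta_k(j)$, $j\in I_k$, *pass* $k$, and set $\delta_k(j)=0$ for other $j$. Throughout,

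$$\nu=\min(N,n).$$

The *data* of length $T$ are $W(1)$ and the pairs $(u(k),y_p(k))$ for $k\le T$. We may use $(x(k),e(k))\in(-1,1)^n\times\mathbb R$ as coordinates in place of these pairs. The change is an analytic diffeomorphism, since (1) can be solved successively for $u(k)$ and $y_p(k)$. In the new coordinates every $W(k)$ is a polynomial.

### B. Implementations

An *implementation* is a program that emits $y(k)$ exactly during step $k$, for all data. It can read $W(1)$ only in step 1, and $(u(k),y_p(k))$ only in step $k$. It need not form the weights or the gradients.

The program has real registers. An *operation* is one of the following:

1. reading a datum, or emitting the content of a register;
2. evaluating any continuous function, with open domain, of at most two registers;
3. testing whether a register is positive, zero or negative.

The next operation and its registers may depend in any way on $n,N,\mu$, the position in the program and the outcomes of earlier tests. Every step must terminate. *Storage* is the number of registers in use.

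The schemes of Section V need only arithmetic and tanh. Allowing other operations strengthens the lower bounds.

## III. Lower Bounds for On-Line Back Propagation

*Theorem 1: There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge7$, $1\le N\le\infty$ and $\mu>0$. For every implementation and every $T$, the following hold on an open dense set of data of length $T$.*

1. *If $C_0\nu^2\le k\le T-6$, then steps $k+1,\dots,k+6$ take at least $c_0(n^2+\nu^3)$ operations. At least $c_0(n^2+\nu^3)$ registers are in use at the end of step $k$.*
2. *If $N<\infty$ and $C_0N\nu\le k\le T-N-6$, then at least $c_0(n^2+N\nu^2)$ registers are in use at the end of step $k$.* □

*Discussion on Theorem 1:* A pass uses about $Nn^2$ weights, but counting them proves nothing. For $N=n^{2/3}$, Section V reconstructs all of them from $O(n^2)$ numbers. Only $n+1$ new numbers enter the learner per step. Hence, for $N=n$, a cubic bound requires the learner to retain information for order $n^2$ steps, although no pass goes back more than $n$ steps. We show that each pass can copy information from old weights into new ones before the old ones leave the window.

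*Remark 1:* After the start-up period, the operation bound holds for every six consecutive steps. It therefore holds on average, whatever preprocessing is done.

*Remark 2:* Replacing $W(j)$ by $W(k)$ in (2) gives a different learner, which needs only $O(n^2+Nn)$ storage. Part 2 thus measures the price of retaining the time tags, as advocated in [1, Remark 5].

*Remark 3:* The construction below uses extreme data, but only to show that a polynomial is nonzero. The resulting dense set includes data with arbitrarily small errors. Nothing is claimed about approximate implementations.

Call the data up to step $k$ a *history*, and later data a *continuation*. Fix finitely many continuations in the coordinates $(x,e)$. The entries of $W(k+1),\dots,W(k+t)$ under these continuations are polynomials in the history. Let $\rho(k,t)$ be the largest rank of their joint Jacobian, over all histories and all such finite collections of continuations.

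Taking all errors to be zero gives $W(k+1)=W(1)$, so

$$\rho(k,t)\ge n^2\qquad(t\ge1). \tag{4}$$

*Lemma 1: Let $m=\lfloor\min\{(n-1)/3,\ N/105\}\rfloor$, and suppose $m\ge2$. For an absolute constant $C_0$,*

$$\rho(k,4)\ge m^2(m-1)\qquad\text{if } k\ge C_0\nu^2, \tag{5}$$

$$\rho(k,N+4)\ge \frac{Nm(m-1)}{195}\qquad\text{if } N<\infty,\ k\ge C_0N\nu. \tag{6}$$

□

The lemma is proved in Section IV. To apply it, we need to know that the scalar predictions determine the weights.

*Proposition 1: Let $h,h'$ be histories of length $k$, and suppose the last row of $W(k+1)$ under $h$ has no zero entry. Suppose they give the same $y(k+1),\dots,y(k+t+2)$ for every continuation $(u,y_p)$. Then they give the same $W(k+1),\dots,W(k+t)$ for every continuation $(x,e)$.* □

*Proof:* Primes denote quantities under $h'$. Fix $\ell$ with $k<\ell\le k+t+1$, and put $\pi(\ell)=W(\ell)x(\ell-1)$. Consider continuations $(u,y_p)$ up to step $\ell-1$ for which the last row of $W(\ell)$ has no zero entry. They form an open set, which is nonempty because it contains the continuations with zero errors under $h$.

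Let $u=u(\ell)$ be arbitrary, and take $y_p(\ell)$ equal to the common prediction. Neither learner changes its weights at step $\ell$. Equality of $y(\ell+1)$ gives

$$\sum_i W_{ni}(\ell)\tanh(\pi_i(\ell)+u_i)=\sum_i W'_{ni}(\ell)\tanh(\pi'_i(\ell)+u_i)\qquad\text{for all }u.$$

Letting $u_i\to\pm\infty$ and subtracting shows that $W_{ni}(\ell)=W'_{ni}(\ell)$. Since this number is nonzero, the difference $\tanh(\pi_i+u_i)-\tanh(\pi_i'+u_i)$ is constant in $u_i$. Its limit is zero, so $\pi(\ell)=\pi'(\ell)$. By analyticity this holds for every continuation. Consequently the states and errors agree through step $k+t+1$.

Now let $\ell\le k+t$, and again make the error at step $\ell$ zero. The identity $\pi(\ell+1)=\pi'(\ell+1)$ reads $W(\ell)x(\ell)=W'(\ell)x(\ell)$. As $u(\ell)$ varies, $x(\ell)$ fills $(-1,1)^n$. Hence $W(\ell)=W'(\ell)$.

Finally, because the states and errors agree, a continuation specified by $(x,e)$ corresponds to the same $(u,y_p)$ for both histories. □

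*Proof of Theorem 1:* There are countably many finite sequences of test outcomes. The data producing any one sequence form a locally closed set, and a locally closed set with empty interior is nowhere dense. By Baire's theorem, the data near which the sequence of operations is constant form an open dense set. Take an open box of data on which that sequence is constant.

Fix $k,t$ with $k+t+2\le T$. Let $M$ be the number of registers whose contents at the end of step $k$ are read during steps $k+1,\dots,k+t+2$. These contents define a continuous map from the histories in the box to $\mathbb R^M$. Two histories with the same image give the same predictions during those steps, for every continuation in the box. By analyticity they do so for every continuation.

Some Jacobian minor of order $\rho(k,t)$ is a nonzero polynomial in the history. So is each entry of the last row of $W(k+1)$. Choose a history in the box at which none of these polynomials vanishes. By the inverse function theorem, it lies on a small disc of dimension $\rho(k,t)$ whose points are distinguished by the future weights. By Proposition 1, the map to $\mathbb R^M$ is injective on this disc. Invariance of domain gives

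$$M\ge\rho(k,t).$$

An operation reads at most two registers, so at least $M/2$ operations are performed in these steps.

Take $t=4$ for part 1 and $t=N+4$ for part 2. If $m\ge2$, then $m\ge\nu/210$, and (4)–(6) give the assertions. If $m<2$, then $N<210$, and (4) suffices. □

## IV. Circulating Information Through the Weights

### A. An Auxiliary System

Let $E$ be the span of the first $3m$ standard basis vectors. Since $3m<n$, we have $c\perp E$.

The auxiliary system has a matrix $R(j)$ acting on $E$, with $R(1)=I$. It is driven by vectors $z(j)\in E$, with $z(1)=0$, and by *launches*. A launch of $\lambda\in E$ occupies two steps $\ell-1,\ell$, where $\ell\ge3$ and $z(\ell-1)=z(\ell)=0$. Different launches occupy disjoint steps. The effect of a launch is

$$v(\ell-1)=\lambda,\qquad v(j-1)=R(j)v(j),\qquad R(\ell+1)=R(\ell)+\sum_{j\in I_\ell,\ j<\ell}z(j)v(j)^T. \tag{7}$$

At all other steps $R$ is unchanged. A step is *idle* if $z=0$ there and it belongs to no launch.

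*Proposition 2: Let the driving vectors in steps $1,\dots,k$ depend polynomially on a parameter $b$, and let step $k+1$ be idle. Fix finitely many continuations that do not depend on $b$. If the entries of the resulting matrices $R(k+1),\dots,R(k+t)$ have a Jacobian of rank $r$ at some $b$, then $\rho(k,t)\ge r$.* □

*Proof:* In (2) and (3), substitute

$$x(j-1)=\eta z(j),\qquad e(\ell)=-\frac{\psi(\ell)}{\mu\eta},\qquad R=W^T,\qquad v_\ell(j)=-\mu\eta\,\delta_\ell(j).$$

The recursion is then polynomial in $\eta$. At $\eta=0$ it becomes

$$v_\ell(\ell)=c\,\psi(\ell),\qquad v_\ell(j-1)=R(j)v_\ell(j),\qquad R(\ell+1)=R(\ell)+\sum_{j\in I_\ell}z(j)v_\ell(j)^T. \tag{8}$$

Start (8) with the orthogonal projection onto $E$. Set $\psi=0$ outside launches. For a launch of $\lambda$, set

$$\psi(\ell-1)=\psi(\ell)=\kappa^{-1},\qquad z(\ell-1)=\kappa^2\lambda,\qquad z(\ell)=-\kappa^2\lambda.$$

Every $R(j)$ has range in $E$. Suppose inductively that $R(\ell-1)c=0$. Pass $\ell-1$ then vanishes after its first term, and adds $\kappa\lambda c^T$ to $R$. The first term of pass $\ell$ removes this matrix again. That pass continues with $v_\ell(\ell-1)=\lambda$ and stays in $E$. Thus $R(\ell+1)c=0$.

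It follows that the restriction of (8) to $E$ is (7) with the additional vectors $\pm\kappa^2\lambda$ in the sequence $z$. It is polynomial in $\kappa$ and equals (7) at $\kappa=0$.

A nonzero minor for (7) therefore stays nonzero for some small $\kappa\ne0$. With $\kappa$ fixed, it stays nonzero for some $\eta\neq0$ small enough that all states lie in $(-1,1)^n$. Since step $k+1$ is idle, $x(k)=0$ for all the continuations, and $b$ enters only through the history. The chain rule gives $\rho(k,t)\ge r$. □

### B. A Memory Cell

For finite $N$, let $K$ be the largest integer with $30(3Km+\frac12)\le N$, and put

$$H=3Km,\qquad \tau=\frac{N}{H+\frac12}.$$

Then $K\ge1$, $K>N/(195m)$ and $30\le\tau<60$. For $N=\infty$, put $K=H=\infty$ and $\tau=30$.

For $i\ge0$, *slot* $i$ consists of the steps $t_i+1,\dots,t_i+14$, where $t_i=\lfloor i\tau\rfloor+1$. Steps outside slots are idle. For finite $N$ and $\ell$ in slot $i$, the inequality $\tau\ge30$ gives

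$$t_{i-H-1}+14<\ell-N+1\le t_{i-H}+1, \tag{9}$$

where the formula for $t_i$ is also used for negative indices. Thus the window of $\ell$ contains all existing slots among $i-H,\dots,i-1$, and meets no earlier slot.

A *cell* fills slot $i$ as follows. Here $q_i,w_i,b_i,\xi_i\in E$, and $\epsilon\ne0$ is a scale parameter.

| Positions | Action |
|---|---|
| 1 | $z=\epsilon^{-1}w_i$ |
| 2, 3 | launch $\epsilon^3b_i$ |
| 4 | $z=-\epsilon^{-1}w_i$ |
| 5, 6 | launch $\epsilon^2q_i$ |
| 7, 8 | $z=\epsilon^{-2}\xi_i$, then $z=-\epsilon^{-2}\xi_i$ |
| 9, 10 | launch $-\epsilon^2q_i$ |
| 11 | $z=\epsilon^{-1}w_i$ |
| 12, 13 | launch $-\epsilon^3b_i$ |
| 14 | $z=-\epsilon^{-1}w_i$ |

A *probe* is a launch of $\epsilon^2q$ at positions 5, 6 of an otherwise idle slot. For a slot without a cell we put $\xi_i=0$.

*Proposition 3: For a schedule of cells and probes, $R(j)=I+\epsilon^2A(j)$, where $A(j)$ is polynomial in $\epsilon$ and in the chosen vectors. At $\epsilon=0$, let $A_l$ be the value of $A$ at position 8 of slot $l$. Then, at $\epsilon=0$:*

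1. *A launch of $\pm\epsilon^3b_i$ adds $\pm w_ib_i^T$ to $A$.*
2. *A launch of $\epsilon^2q$ in slot $i$ adds $\sum_l\xi_l(A_lq)^T$ to $A$. The sum is over the slots $l\ge i-H$ whose position 8 precedes the launch.* □

*Proof:* We use induction on time, with $O(\epsilon^s)$ denoting a polynomial divisible by $\epsilon^s$. For a launch of $\lambda$, the induction hypothesis gives

$$v(j)=(I+O(\epsilon^2))\lambda,\qquad v(j-1)-v(j)=\epsilon^2A(j)v(j).$$

Group the terms of (7) into the pairs at positions $(1,4)$, $(7,8)$ and $(11,14)$. By (9), the far end of the window splits no pair.

A pair $(7,8)$ in slot $l$ contributes $\xi_l\big((A_l+O(\epsilon))\lambda\big)^T$. A completed pair of either other kind contributes $w_l(O(\epsilon)\lambda)^T$.

An uncompleted pair occurs only for the launches of $\pm\epsilon^3b_i$. It contributes $\pm\epsilon^2w_ib_i^T+O(\epsilon^4)$, and all other contributions to those launches are $O(\epsilon^3)$. For $\lambda=\epsilon^2q$, the total is $\epsilon^2\sum_l\xi_l(A_lq)^T+O(\epsilon^3)$. Dividing by $\epsilon^2$ completes the induction. □

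### C. Copying Between Cells

Label the standard basis of $E$ as $g^r_\alpha$, where $1\le\alpha\le m$ and $r$ is read modulo 3. Group the slots into *phases* of $m$ slots. In slot $i=rm+\alpha-1$ of phase $r\ge0$, use the cell

$$q_i=g^r_\alpha,\qquad w_i=g^{r+2}_1,\qquad b_i=\sum_{\beta=1}^m b_r[\alpha,\beta]\,g^{r+1}_\beta,\qquad \xi_i=\begin{cases}g^r_{\alpha+1},&\alpha<m,\\0,&\alpha=m.\end{cases} \tag{10}$$

The numbers $b_r[\alpha,\beta]$ are the free parameters.

*Proposition 4: At $\epsilon=0$, the matrix $A$ vanishes between cells, and*

$$A_i=\sum_{\beta,\gamma=1}^m a_r[\alpha,\beta,\gamma]\;g^{r+2}_\gamma\,(g^{r+1}_\beta)^T. \tag{11}$$

*Here $a_r=0$ for $r<0$, and for $r\ge0$,*

$$a_r[\alpha,\beta,1]=b_r[\alpha,\beta],\qquad a_r[\alpha,\beta,\gamma]=\sum_{s=0}^{K-1}a_{r-1-3s}[\gamma-1,\alpha,\beta]\quad(\gamma\ge2). \tag{12}$$

□

*Proof by Induction:* Suppose the statement holds before slot $i$. By Proposition 3,

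$$A_i=w_ib_i^T+\sum_{i-H\le l<i}\xi_l(A_lq_i)^T.$$

Write $l=r'm+\alpha'-1$. By (11), $A_lq_i=0$ unless $r'\equiv r-1\pmod 3$. Since $H=3Km$, the phases of this residue in the sum are $r-1,r-4,\dots,r-3K+2$, and each is included entirely. For such a phase and $\alpha'<m$,

$$\xi_l(A_lq_i)^T=\sum_\beta a_{r'}[\alpha',\alpha,\beta]\;g^{r+2}_{\alpha'+1}(g^{r+1}_\beta)^T.$$

This gives (11) and (12) for slot $i$.

In particular $A_iq_i=0$, so the cell's own pair $(7,8)$ contributes nothing to the launch of $-\epsilon^2q_i$. The last two launches therefore cancel the first two, and $A$ returns to zero. □

*Proof of Lemma 1:* For $\gamma\ge2$, consider the map

$$(\alpha,\beta,\gamma)\mapsto(\gamma-1,\alpha,\beta).$$

It is injective and lowers the sum of the indices by one. After $d\le3m-3$ applications, any triple reaches a *head* $(\alpha_0,\beta_0,1)$. The head and the *depth* $d$ together determine the triple.

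Let $\zeta$ denote delay by one phase, and put $F=\sum_{s=0}^{K-1}\zeta^{1+3s}$. With $b_r=0$ for $r<0$, equation (12) gives

$$a_r[\alpha,\beta,\gamma]=\big(F^d\,b[\alpha_0,\beta_0]\big)_r. \tag{13}$$

Fill phases $0,\dots,P$ with the cells (10). Put $J=(P+1)m$ and end the history at $k=t_J+3$, with all steps after the last cell idle. Each continuation will consist of one probe.

*For (5),* take $P=3m$ and probe in slot $J$ with $q=g^{P+1}_\beta$. The probe occupies steps $k+2,k+3$. By Proposition 3, the entries of $A(k+4)$ at $\epsilon=0$ include

$$\sum_{s=0}^{K-1}a_{P-3s}[\alpha,\beta,\gamma],\qquad \alpha<m.$$

By (13), this linear form equals $b_{P-d}[\alpha_0,\beta_0]$ plus a combination of earlier parameters with the same head. Triples with different heads involve disjoint parameters. Triples with the same head have different depths. Hence these $m^2(m-1)$ forms are linearly independent.

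*For (6),* take $P=9Km$. For $0\le i<H$, a probe in slot $J+i$ produces the matrix

$$\sum_{l=J+i-H}^{J-1}\xi_l(A_lq)^T$$

as the value of $A$ at $\epsilon=0$, no later than step $k+N+4$. Successive differences isolate each summand. As $q$ ranges over the basis, the entries of these matrices therefore span the forms

$$a_{P-s}[\alpha,\beta,\gamma],\qquad 0\le s<K,\quad\alpha<m.$$

By (13), the earliest parameter in such a form is $b_{P-s-d(3K-2)}[\alpha_0,\beta_0]$. Its coefficient is one and its index is nonnegative. Since $K\le3K-2$, that index determines $(s,d)$. Thus the $Km^2(m-1)$ forms are independent, and $Km^2(m-1)\ge Nm(m-1)/195$.

In both cases the corresponding minor remains nonzero for small $\epsilon\ne0$. Since $R=I+\epsilon^2A$, Proposition 2 applies. Finally, $k\le60(P+1)m+4$, which is $O(\nu^2)$ in the first case and $O(N\nu)$ in the second. Every larger $k$ is obtained by prefixing idle steps. □

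## V. Exact Implementations

*Theorem 2: The learner (1)–(3) has implementations with the following costs.*

1. *For $n\le N\le\infty$: $O(Tn^3)$ operations in the first $T$ steps, for every $T$. The storage is $O(Nn^2)$ for finite $N$ and $O(n^3)$ for $N=\infty$.*
2. *For $N\le n$: $O(n^\omega+n^2N^{1/(4-\omega)}+nN^2)$ operations per step. Here $\omega\in(2,3)$ is any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.*
3. *For $N\le n$: $O(n^2+N^3)$ storage, with $O(n^2N^3)$ operations per step.* □

One may take $\omega=2.38$ [18]. The three schemes below prove the three parts in turn.

*Scheme 1—A Queue of Block Summaries:* This combines the block idea of [4], [5] with the two-stack method for sliding windows described in [14]. The case $N=\infty$ is essentially that of [4], [5].

The *summary* of a time interval $(s,t]$ is the pair of linear maps, defined by (2),

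$$\Phi:\delta(t)\mapsto\delta(s),\qquad Q:\delta(t)\mapsto\sum_{s<j\le t}\delta(j)x(j-1)^T.$$

A summary occupies $O(n^3)$ registers and can be applied to a vector in $O(n^3)$ operations. If interval 1 immediately precedes interval 2, their union has the summary

$$(\Phi_1\Phi_2,\ Q_2+Q_1\circ\Phi_2),$$

which costs $O(n^4)$ operations to form.

Divide time into blocks of $n$ steps. When a block ends, compute its summary by running the $n$ basis vectors through it, at cost $O(n^4)$.

Keep the complete blocks inside the window in an older list and a newer list. For the newer list, retain the individual summaries and the summary of their union. For each block in the older list, retain the summary from that block to the end of the list. If a block must leave while the older list is empty, convert the newer list into the older one, using one composition per block. Each block is charged $O(1)$ compositions, so maintenance costs $O(n^3)$ per step on average.

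A pass now consists of at most two stored summaries and fewer than $n$ direct steps at either end. It costs $O(n^3)$. The summaries and the tagged weights occupy $O(Nn^2)$ registers. For $N=\infty$ no block leaves, and one accumulated summary together with the current block suffices. □

The other two schemes express weight changes through past activations, as in the dual form of gradient descent [16]. Summing (3) gives, for $j\le k$,

$$W(j)^T\delta=W(k)^T\delta+\sum_{j-N<i<k}\big(Y_k(j,i)^T\delta\big)\,x(i-1),\qquad Y_k(j,i)=\mu\sum_{s=j}^{k-1}\delta_s(i). \tag{14}$$

*Scheme 2—Advancing Segments Together:* Products of Jacobians are used to split a pass into independent segments, as in [15]. Identity (14) then lets all segments share one matrix.

Maintain $Y_k(j,i)$ for $j\in I_k$. There are $O(N^2)$ such vectors, so updating them costs $O(nN^2)$ per step.

Put $p=\lceil N^{1/(4-\omega)}\rceil$, and divide time into blocks of length $L=\lceil N/p\rceil$. Maintain the matrix $\Phi$ of each block meeting the window, including the unfinished one. This takes one matrix multiplication per step.

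At step $k$, use these matrices to obtain $\delta_k(j)$ at all block ends in the window, at cost $O(pn^2)$. Then advance the resulting $O(p)$ segments together for $L$ rounds. In each round, the first term of (14) is the product of $W(k)^T$ with an $n\times O(p)$ matrix. Splitting into $p\times p$ submatrices, this costs $O(n^2p^{\omega-2})$. Over all rounds the cost is

$$O(n^2Np^{\omega-3})=O(n^2p).$$

The second term of (14) costs $O(nN)$ for each of the $N$ vectors of the pass. Finally, (3) is one matrix product, of cost $O(n^\omega)$. Adding these costs proves part 2. □

*Scheme 3—Replaying Passes From Inner Products:* Recomputation is a familiar way to avoid storing past states [17]. Here it is used to avoid storing past weights.

At step $k$, keep $W(k)$, the last $3N+1$ states and errors, and the scalars

$$\theta(l,j,i)=Y_k(j,i)^T\delta_l(j),\qquad k-N<l<k,\quad j\in I_l,\quad j-N<i<k.$$

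These are $O(n^2+nN+N^3)=O(n^2+N^3)$ numbers. By (2) and (14), any retained pass $l$ can be replayed from

$$\delta_l(j-1)=D(j-1)\Big(W(k)^T\delta_l(j)+\sum_i\theta(l,j,i)\,x(i-1)\Big). \tag{15}$$

A replay takes $O(Nn^2)$ operations and $O(nN)$ working registers.

Compute the new pass in decreasing order of $j$. Once $\delta_k(j)$ is known, replay passes $j,\dots,k-1$ one at a time to accumulate the scalars $\theta(k,j,i)$. All these passes are retained, because $j>k-N$. Equation (15) with $l=k$ then gives $\delta_k(j-1)$.

Keep the completed pass $k$ in working registers. For each $l$ with $k-N<l\le k$, replay pass $l$ in full, and then add $\mu\,\delta_k(i)^T\delta_l(j)$ to each $\theta(l,j,i)$. The new entries, with $i=k$, start at zero. This replaces $Y_k$ by $Y_{k+1}$. Lastly, overwrite $W(k)$ using (3) and discard the expired entries. The step uses $O(N^2)$ replays, which proves part 3. □

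## VI. Comparison of the Costs

The table lists orders of growth in $n$ that follow from Theorems 1 and 2. Operations are averaged over a long run. For $N<n$, the storage bound and the operation bound are attained by different schemes.

| Depth $N$ | Direct operations per step | Least operations per step | Direct storage | Least storage |
|---|---|---|---|---|
| $n^{2/3}$ | $n^{8/3}$ | between $n^2$ and $n^{2.42}$ | $n^{8/3}$ | $n^2$ |
| $n^{0.9}$ | $n^{2.9}$ | between $n^{2.7}$ and $n^{2.8}$ | $n^{2.9}$ | $n^{2.7}$ |
| $n$ | $n^3$ | $n^3$ | $n^3$ | $n^3$ |
| $n^2$ | $n^4$ | $n^3$ | $n^4$ | $n^4$ |
| $\infty$ (sensitivity method) | $n^4$ | $n^3$ | $n^3$ | $n^3$ |

If $N$ is proportional to $n$, Theorem 1 shows that accelerated back propagation is optimal up to a constant factor in both operations and storage. If $N/n\to\infty$, Scheme 1 uses $o(Nn^2)$ operations per step. If $N/n\to0$ and $N\ge n^{0.39}$, Scheme 2 uses

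$$O(n^{2.38}+n^2N^{0.62}+nN^2)=o(Nn^2).$$

Thus, within the range $N\ge n^{0.39}$, the depth recommended in [1] is the only scale at which its algorithm cannot be made asymptotically faster.

## VII. Conclusion

For the fully connected tanh network with one input per unit, exact on-line back propagation with time-tagged weights requires storage of order $n^2+N\min(N,n)^2$ at every finite depth. Its operation count is of order $n^3$ per step at every depth $N\ge n$. The lower bounds hold even when only the scalar predictions are demanded, because the learning rule can keep copying old information into new weights.

The operation count for $N$ much smaller than $n$ is not determined here. Scheme 3 shows that counting the stored registers that are read cannot give more than $n^2+N^3$, so a larger lower bound would need another method. Networks with few inputs, and implementations that are allowed a small error, also remain open.
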